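# The Price of Unrelaxable Variables in Smooth Convex Mixed-Integer Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Derivative-free methods for mixed-integer problems usually come with a guarantee of local stationarity. We ask how close to the global optimum any such method can get when the discrete variables cannot be relaxed. Consider a convex objective with $L$-Lipschitz gradient on the unit cube, where variable $i$ moves in steps $h_i$ and $h_i=0$ means that it is continuous. If fractional points could be evaluated, every error $\epsilon\ge L\|h\|_2^2$ would be attainable at polynomial cost. We prove that, when they cannot and $L\|h\|_2^2\le\epsilon\le L\|h\|_1/96$, the logarithm of the optimal number of evaluations for expected error $\epsilon$ is $\Theta(L\|h\|_1^2/\epsilon)$, up to an additive polylogarithmic term. This holds for every mixture of step sizes. The upper bound is attained by a randomized method which uses a different temperature for each group of variables. Coordinate-wise stationary points have error at most $L\|h\|_1/2$, and improving this by more than an absolute constant factor takes $\exp(\Omega(\|h\|_1))$ evaluations. Below the level $L\|h\|_2^2$, our bounds on the exponent also differ by a logarithmic factor and a constant rescaling of $\epsilon$. Under a Slater condition in the continuous variables, the upper bounds for $\epsilon$ above the rounding level extend to smooth convex black-box constraints, with constants depending on a multiplier bound and an additional rounding term.

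**Keywords** Mixed-integer nonlinear programming · Derivative-free optimization · Unrelaxable variables · Evaluation complexity

**Mathematics Subject Classification** 90C11 · 90C25 · 90C56 · 90C60

## 1 Introduction

A simulation code often accepts only a discrete set of values for some of its inputs, and returns no derivatives. Direct search methods for such problems were proposed in [1,2] and adapted to variables of different granularity in [3]. Liuzzi, Lucidi and Rinaldi [4] combine linesearches with a sequential penalty, and prove convergence to stationary and to extended stationary points. Larger discrete neighborhoods are used in [5,6]. For convex objectives, global optimality can be certified from values at integer points [7], and efficient exact methods exist in fixed dimension [8]. Oracle bounds exponential in the number of integer variables are given in [9–11], for oracles that accept fractional points. Approximation guarantees for smooth strongly convex integer problems, based on gradients and quadratic integer subproblems, appear in [12].

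Two questions arise from [4]. First, that paper strengthens its stationarity notion in order to obtain better solutions. How much can any stronger notion gain? Second, it compares its methods, on a motor design problem whose variables have quite different steps, with the procedure of relaxing, rounding and restoring feasibility. Can a method that never leaves the mixed-integer set match the guarantee of that procedure?

In this paper, we answer both questions for smooth convex problems. Scale the variables to $[0,1]$, let $h$ be the vector of their steps, let $L$ be the Lipschitz constant of the gradient, and put $H:=\|h\|_1$. For bound-constrained problems, the number of evaluations needed for expected error $\epsilon$ is as follows.

| Error | Relaxable variables | Unrelaxable variables |
|---|---|---|
| $\epsilon\ge LH$ | polynomial | polynomial, by coordinate search |
| $L\lVert h\rVert_2^2\le\epsilon\le LH/96$ | polynomial | $\exp(\Theta(LH^2/\epsilon))$ |

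The last entry holds up to a quasi-polynomial factor, which is polynomial when the discrete variables share one step. Thus the exponent depends on the variables only through the sum of their steps. For example, with $n$ variables of step $1/n$, error $L/n$ has polynomial cost if they are relaxable and costs $e^{\Theta(n)}$ if they are not. Theorem 5.1 gives the precise statement, including slightly weaker bounds for smaller errors. Theorem 6.1 treats nonlinear constraints.

The closest technical work concerns functions that are within $\Delta$ of a convex function. Annealing methods [13–15] minimize them to error $O(n\Delta)$ in polynomial time, and lower bounds are obtained by hiding a random direction [16,17]. Neither result settles our problem.

Interpolating the mixed-integer values and applying [15] gives error $O(Ln\|h\|_2^2)$, which can exceed $LH^2$ by a factor of order $n$. We remove this loss by integrating out fine variables at low temperature while the coarser ones are held at admissible values. Nested free energies of this kind are known in statistical physics [18]. Their use here appears to be new.

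The lower bounds of [16,17] rely on incorrect function values, whereas our black box is exact. We use instead the fact that a strongly convex function sampled on a grid leaves room to tilt all its gradients in a common hidden direction.

The rest of the paper proceeds as follows. Section 2 fixes the notation. Section 3 bounds the error of stationary points, and Sect. 4 defines and analyzes the multilevel method. Section 5 proves the lower bounds and the main theorem. Section 6 deals with constraints, and Sect. 7 concludes. A sampling result is proved in the Appendix.

## 2 Definitions and Notations

Let $\{1,\dots,n\}=I_c\cup I_z$ be a partition into continuous and discrete indices. Let $h_i=0$ for $i\in I_c$, and let $1/h_i$ be a positive integer for $i\in I_z$. We define

$$\mathcal X:=[0,1]^n,\qquad \mathcal Z:=\{x\in\mathcal X: x_i\in h_i\mathbb Z,\ i\in I_z\},\qquad H:=\sum_{i=1}^n h_i,$$

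and consider the problem

$$\min f(x)\quad\text{s.t.}\quad g_r(x)\le0,\ r=1,\dots,m,\qquad x\in\mathcal Z. \tag{1}$$

Its optimal value is $f^\star$. Replacing $\mathcal Z$ by $\mathcal X$ gives the relaxation, with a minimizer $x^\circ$ and value $f^\circ\le f^\star$. Unmarked norms are Euclidean. Subscripts $c$ and $z$ select the continuous and the discrete components. The letter $C$ denotes absolute constants, not always the same.

**Assumption 2.1** The functions $f,g_1,\dots,g_m$ are convex and differentiable on $\mathcal X$. Their gradients are $L$-Lipschitz and have norm at most $G$, where $L,G>0$ are known.

This assumption holds throughout. For $\epsilon>0$ we put

$$K:=2+n+(L+G)/\epsilon,$$

and "polynomial" means at most $K^C$.

**Definition 2.1** (*Evaluation complexity*) A method adaptively, and possibly at random, selects points of $\mathcal Z$, receives the exact values of $f$ and $g$ there, and returns a point $\hat x\in\mathcal Z$. For $m=0$, $Q(\epsilon)$ is the least $Q$ such that some method using at most $Q$ evaluations satisfies $\mathbb E f(\hat x)\le f^\star+\epsilon$ for every $f$ as in Assumption 2.1.

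**Definition 2.2** (*Stationary point* [4]) A feasible point $x$ is stationary if the following two conditions hold.

(i) There is $\lambda\ge0$ with $\lambda^Tg(x)=0$ and $\big(\nabla_cf(x)+\sum_r\lambda_r\nabla_cg_r(x)\big)^T(y-x)_c\ge0$ for all $y\in\mathcal X$.

(ii) We have $f(x)\le f(y)$ for every feasible $y=x\pm h_ie_i$ with $i\in I_z$.

Suppose that $y_i=a_i+t_i(b_i-a_i)$, with $t_i\in[0,1]$ and $[a_i,b_i]\subseteq[0,1]$. A *rounding* of $y$ is a random vector $R$ with $R_i\in\{a_i,b_i\}$ and $\mathbb ER=y$. In *independent rounding* the components are independent. In *threshold rounding*, familiar from the Lovász extension, one draws a single uniform $\zeta\in[0,1]$ and sets $R_i=b_i$ if $\zeta<t_i$, and $R_i=a_i$ otherwise. Threshold rounding takes at most $n+1$ values. When rounding to a grid, $a_i$ and $b_i$ are consecutive grid values. When rounding to $\mathcal Z$, continuous components are left unchanged.

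**Lemma 2.1** *Let $F$ be convex on a unit cube, with $F-\frac L2\|\cdot\|^2$ concave. Every rounding $R$ of $y$ satisfies*

$$F(y)\le\mathbb EF(R)\le F(y)+\frac L8\sum_i(b_i-a_i)^2 .$$

*Proof* Apply Jensen's inequality to both functions, and use $\operatorname{Var}R_i\le(b_i-a_i)^2/4$. □

In particular, $f^\star\le f^\circ+L\|h\|^2/8$ when $m=0$.

Our algorithms operate on a finite product grid $\mathcal S\subseteq\mathcal Z$. Let $\tau:=\min\{1,\epsilon/L\}/(10n)$.

- If $h_i\ge\tau$, we keep all admissible values of $x_i$ and put $\bar h_i:=h_i$.
- Otherwise, we start at $0$, move repeatedly to the next admissible value at distance at least $\tau$, and replace the last value reached by $1$. We put $\bar h_i:=3\tau$.

Consecutive values of $x_i$ in $\mathcal S$ then differ by an amount in $[\tau,\bar h_i]$. With $\bar H:=\|\bar h\|_1$, we have

$$|\mathcal S|\le(1+1/\tau)^n,\qquad \bar H\le H+0.3\min\{1,\epsilon/L\},\qquad \|\bar h\|^2\le\|h\|^2+\frac{0.09\,\epsilon}{nL}. \tag{2}$$

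## 3 The Accuracy of Stationary Points

**Proposition 3.1** *If the constraints do not depend on the discrete variables, in particular if $m=0$, then every stationary point $x$ satisfies $f(x)\le f^\circ+LH/2$.*

*Proof* By Definition 2.2(i) and the convexity of $g$,

$$\nabla_cf(x)^T(x^\circ-x)_c\ge-\lambda^T\big(g(x^\circ)-g(x)\big)\ge0 .$$

Let $i\in I_z$ with $x_i^\circ\ne x_i$, and let $s$ be the sign of $x_i^\circ-x_i$. The point $x+sh_ie_i$ is feasible, so

$$0\le f(x+sh_ie_i)-f(x)\le sh_i\,\partial_if(x)+Lh_i^2/2 .$$

Since $|x_i^\circ-x_i|\le1$, we get $\partial_if(x)(x_i^\circ-x_i)\ge-Lh_i/2$. Hence $f^\circ\ge f(x)+\nabla f(x)^T(x^\circ-x)\ge f(x)-LH/2$. □

A coordinate search with sufficient decrease reaches essentially this accuracy.

> **Algorithm CS** (Coordinate Search)
>
> **Data.** $\epsilon>0$, $x\in\mathcal S$, $\xi:=\epsilon\tau/(4n)$.
>
> 1. Evaluate $f$ at $x$ and at the points obtained by moving one coordinate of $x$ to an adjacent value of $\mathcal S$.
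> 2. If one of them, $y$, has $f(y)\le f(x)-\xi$, set $x:=y$ and go to Step 1. Otherwise return $x$.

**Theorem 3.1** *Let $m=0$. Algorithm CS uses at most $K^C$ evaluations and returns $x$ with $f(x)\le f^\circ+LH/2+\epsilon/2$.*

*Proof* The oscillation of $f$ is at most $G\sqrt n$, so there are at most $G\sqrt n/\xi$ moves. At termination, the argument of Proposition 3.1, with a step in $[\tau,\bar h_i]$, gives

$$\partial_if(x)(x_i^\circ-x_i)\ge-L\bar h_i/2-\xi/\tau\qquad\text{for every } i.$$

Summing and using (2), we obtain $f(x)-f^\circ\le LH/2+0.15\epsilon+\epsilon/4$. □

**Corollary 3.1** *Let $m=0$ and $\epsilon\ge L\|h\|^2$. If $f$ may be evaluated on all of $\mathcal X$, then $K^C$ evaluations suffice to find $x\in\mathcal Z$ with $f(x)\le f^\circ+\epsilon$.*

*Proof* Run CS with all variables treated as continuous. Then take the best outcome of threshold rounding and apply Lemma 2.1. □

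## 4 A Multilevel Algorithm Model

In this section $m=0$. Dividing $f$, $G$ and $\epsilon$ by $L$, which leaves $K$ unchanged, we assume $L=1$, except in the statement of Theorem 4.1.

### 4.1 Algorithm ML

Fix an ordered partition $B_1,\dots,B_J$ of the indices into nonempty blocks. It will later run from coarse to fine variables. Put

$$k_j:=|B_j|,\qquad D_j:=\sum_{l\ge j}\sum_{i\in B_l}\bar h_i^2,\qquad A:=\sum_{j=1}^J\sqrt{k_jD_j},$$

and $D_{J+1}:=0$. The temperatures $T_j$ and the numbers $\beta_j$ are

$$T_j:=\frac{\epsilon}{24A}\sqrt{\frac{D_j}{k_j}},\qquad \beta_j:=1+\frac{D_j}{8T_j}.$$

They satisfy

$$\sum_jk_jT_j=\frac\epsilon{24},\qquad \sum_j\beta_j=J+\frac{3A^2}{\epsilon}. \tag{3}$$

Level $j$ will contribute about $k_jT_j$ to the error and $\beta_j$ to the logarithm of the cost. The point of the construction is that $D_j$ does not involve the blocks before $B_j$.

We also need the tolerances

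$$\eta:=\frac{\min_jT_j}{4J},\qquad M:=\Big\lceil\frac{G\sqrt n}{\eta}\Big\rceil,\qquad \delta:=\frac{\min\{1,\epsilon/(G\sqrt n)\}}{20\,n|\mathcal S|}.$$

Since $\tau^2\le D_j/k_j$ and $A\le n^2$, we have $\epsilon\tau/(24n^2)\le T_j\le\epsilon/24$. Consequently,

$$M\le K^C,\qquad T_j/\eta\le K^C,\qquad \ln(1/\delta)\le K^C. \tag{4}$$

Let $\mathcal S_j$ be the projection of $\mathcal S$ onto the first $j$ blocks, so that $\mathcal S_0$ consists of the empty vector. Divide $[0,1]^{B_j}$ into $M^{k_j}$ equal cubes, and let $Y_j$ be the set of their centers.

We use the routines SAMPLE and INTEGRATE of Proposition A.1 in the Appendix. Given a nearly convex function $W$ on $Y_j$, the first samples from the law proportional to $e^{-W}$. The second estimates the logarithm of the average of $e^{-W}$. On $Y_j$, both are run with parameters $\beta_j$ and $\delta$.

Tables $\tilde F_j$ on $\mathcal S_j$ are defined for $j=J,\dots,1$ as follows.

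> **Procedure Value**
>
> 1. Set $\tilde F_J:=f$ on $\mathcal S$.
> 2. For $x\in\mathcal S_{j-1}$ and $y\in Y_j$, set $\hat F_j(x,y):=\mathbb E_R\,\tilde F_j(x,R)$, where $R$ is the threshold rounding of $y$ to the grid.
> 3. For $j\ge2$ and $x\in\mathcal S_{j-1}$, apply INTEGRATE with accuracy $\eta/T_j$ to $\hat F_j(x,\cdot)/T_j$. Let $\tilde F_{j-1}(x)$ be $-T_j$ times the result.

The expectation in Step 2 is a weighted sum of at most $n+1$ entries and is computed exactly. Each entry has its own independent random seed. It is computed only when first needed, and is then stored. In particular, $f$ is evaluated only on $\mathcal S$.

> **Algorithm ML** (Multilevel Search)
>
> 1. Let $x$ be the empty vector.
> 2. **For** $j=1,\dots,J$, using fresh randomness:
>    - draw $y\in Y_j$ by applying SAMPLE to $\hat F_j(x,\cdot)/T_j$;
>    - draw a threshold rounding $R$ of $y$ to the grid, and set $x:=(x,R)$.
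> 3. Return $\hat x:=x$.

### 4.2 Preliminary Results

The tables approximate the functions defined on the full cubes by $F_J:=f$ and

$$F_{j-1}(x):=-T_j\ln\int_{[0,1]^{B_j}}e^{-F_j(x,y)/T_j}\,dy,\qquad j=J,\dots,1. \tag{5}$$

**Lemma 4.1** *Every $F_j$ is convex and $G$-Lipschitz, and $F_j-\frac12\|\cdot\|^2$ is concave.*

*Proof* We use downward induction on $j$. Marginals of log-concave functions are log-concave by Prékopa's theorem [19], which gives convexity. The operation in (5) is monotone and commutes with adding constants, so it preserves the Lipschitz bound.

For each $y$, the function $x\mapsto\exp\big(-(F_j(x,y)-\frac12\|x\|^2)/T_j\big)$ is log-convex. By Hölder's inequality, so is its integral over $y$. This gives the last claim. □

On each of the small cubes, $F_j(x,\cdot)$ differs from its value at the center by at most $G\sqrt n/(2M)\le\eta/2$. Replacing the integral in (5) by the average over $Y_j$ therefore changes the result by at most $\eta/2$.

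**Lemma 4.2** *With probability at least $1-n|\mathcal S|\delta$ over the seeds, for all $j$, $x\in\mathcal S_{j-1}$ and $y\in Y_j$,*

$$-2(J-j)\eta\le\hat F_j(x,y)-F_j(x,y)\le\frac{D_j}8+2(J-j)\eta. \tag{6}$$

*In that event, $(\hat F_j-F_j)(x,\cdot)/T_j$ has oscillation at most $\beta_j$ on $Y_j$.*

*Proof* The last claim follows from (6) and $4J\eta\le T_j$. We prove (6) by downward induction, together with

$$-2(J-j)\eta\le\tilde F_j-F_j\le\frac{D_{j+1}}8+2(J-j)\eta\qquad\text{on }\mathcal S_j. \tag{7}$$

For $j=J$, (7) is trivial. Suppose that (7) holds for some $j$, and condition on the seeds that determine $\tilde F_j$. By Lemmas 2.1 and 4.1, rounding block $j$ raises the expected value of $F_j$ by an amount in $[0,(D_j-D_{j+1})/8]$. This gives (6).

Proposition A.1 now applies with $V=F_j(x,\cdot)/T_j$, because $M\ge G\sqrt{k_j}/T_j$. Hence, for $j\ge2$, each entry $\tilde F_{j-1}(x)$ is, except with probability $\delta$, within $\eta$ of

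$$-T_j\ln\operatorname{avg}_{y\in Y_j}e^{-\hat F_j(x,y)/T_j}.$$

Together with (6) and the quadrature error $\eta/2$, this gives (7) for $j-1$. There are at most $n|\mathcal S|$ entries in all, and a union bound completes the proof. □

To measure progress, we compare a point with its midpoint toward $x^\circ$. For $x$ in the cube of the first $j$ blocks, let

$$U_j(x):=F_j(x)-F_j\big((x+x^\circ)/2\big),$$

where $x^\circ$ is restricted to those blocks. Then $U_0=0$ and, by convexity,

$$f(x)-f^\circ\le2U_J(x). \tag{8}$$

**Lemma 4.3** *Fix tables satisfying (6), and let $x\in\mathcal S_{j-1}$. Let $y\in Y_j$ have law proportional to $e^{-\hat F_j(x,y)/T_j}$, and let $R$ be its threshold rounding. Then*

$$\mathbb E\,U_j(x,R)\le U_{j-1}(x)+3k_jT_j+\frac{D_j}8+\frac{D_j-D_{j+1}}8 .$$

*Proof* Write $T=T_j$, and let a prime denote the midpoint with the corresponding components of $x^\circ$. By Lemma 4.2, the law of $y$ is pointwise at most $e^{\beta_j}$ times the law proportional to $e^{-F_j(x,y)/T}$. Therefore

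$$\mathbb E\,e^{U_j(x,y)/T}\le e^{\beta_j}\,\frac{\operatorname{avg}_ye^{-F_j(x',y')/T}}{\operatorname{avg}_ye^{-F_j(x,y)/T}}\le e^{\beta_j+1}\,\frac{\int e^{-F_j(x',y')/T}\,dy}{\int e^{-F_j(x,y)/T}\,dy}.$$

The second inequality uses the quadrature bound twice, and $\eta\le T$.

The map $y\mapsto y'$ sends the cube into itself with Jacobian $2^{-k_j}$. By (5), the last ratio of integrals is thus at most $2^{k_j}e^{U_{j-1}(x)/T}$. Jensen's inequality yields

$$\mathbb E\,U_j(x,y)\le U_{j-1}(x)+T(k_j\ln2+\beta_j+1)\le U_{j-1}(x)+3k_jT+D_j/8 .$$

Now condition on $y$ and round. The expectation of the first term of $U_j$ increases by at most $(D_j-D_{j+1})/8$, by Lemma 2.1. The expectation of the subtracted term does not decrease, by convexity. □

### 4.3 Main Complexity Results

**Proposition 4.1** *For every ordered partition, Algorithm ML uses at most $K^{CJ}\exp(CA^2/\epsilon)$ evaluations, and*

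$$\mathbb Ef(\hat x)-f^\circ\le\frac{D_1}2+\frac14\sum_{j\ge2}D_j+0.35\,\epsilon. \tag{9}$$

*Proof* By Proposition A.1 and (4), a call of either routine at level $j$ reads at most $N_j:=K^Ce^{C\beta_j}$ entries of $\tilde F_j$, whether or not (6) holds. Each entry requires one call at level $j+1$, or one evaluation of $f$ if $j=J$. The total is at most $J\prod_jN_j$, and (3) gives the stated cost.

Suppose first that (6) holds and that SAMPLE is exact. Summing Lemma 4.3 over $j$, and using (3) and (8), we obtain

$$\mathbb Ef(\hat x)-f^\circ\le\frac\epsilon4+\frac14\sum_{j\ge1}D_j+\frac{D_1}4 .$$

The failure probability of (6) and the $J$ sampling errors in total variation add up to at most $2n|\mathcal S|\delta\le\epsilon/(10G\sqrt n)$. Since $0\le f-f^\circ\le G\sqrt n$, they contribute at most $\epsilon/10$. □

It remains to choose the blocks so that $A$ is controlled by the $\ell_1$ norm of the steps.

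**Theorem 4.1** *Let $m=0$ and $\epsilon\ge L\|h\|^2$. With a suitable partition, Algorithm ML satisfies $\mathbb Ef(\hat x)\le f^\circ+\epsilon$ and uses at most*

$$K^{C\ln(2n)}\exp\big(CLH^2/\epsilon\big) \tag{10}$$

*evaluations. If all discrete variables have the same step, the first factor can be replaced by $K^C$.*

*Proof* Let $L=1$. By (2), $D_1\le1.09\epsilon$. In view of Proposition 4.1, it suffices to find a partition with $J\le2+\log_2n$ and

$$\sum_{j\ge2}D_j\le0.4\,\epsilon,\qquad A^2\le C(H^2+\epsilon). \tag{11}$$

Order the variables so that $\bar h_1\ge\dots\ge\bar h_n$. Put $b:=\lceil5\bar H^2/\epsilon\rceil$, $n_0:=0$, and $n_j:=2^{j-1}b$ for $j\ge1$. Let

$$B_j:=\{i\le n:\ n_{j-1}<i\le n_j\},$$

keeping only the nonempty blocks. The bound on $J$ is clear.

If $j\ge2$ and $i>n_{j-1}$, then $\bar h_i\le\bar H/n_{j-1}$. Hence $D_j\le\bar H^2/n_{j-1}$, and $\sum_{j\ge2}D_j\le2\bar H^2/b\le0.4\epsilon$.

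For $2\le l\le J$, block $B_{l-1}$ has at least $n_l/4$ elements. Every step in $B_l$ is therefore at most $4\|\bar h_{B_{l-1}}\|_1/n_l$, which gives

$$\sqrt{n_l}\,\|\bar h_{B_l}\|\le4\|\bar h_{B_{l-1}}\|_1 .$$

Using $\sqrt{D_j}\le\sum_{l\ge j}\|\bar h_{B_l}\|$ and $\sum_{j\le l}\sqrt{n_j}\le4\sqrt{n_l}$, we obtain

$$A\le\sum_l\|\bar h_{B_l}\|\sum_{j\le l}\sqrt{n_j}\le4\sum_l\sqrt{n_l}\,\|\bar h_{B_l}\|\le4\sqrt{bD_1}+16\bar H .$$

Finally, $bD_1\le1.09(5\bar H^2+\epsilon)$, and $\bar H\le H+0.3\sqrt\epsilon$ by (2). This proves (11).

If the discrete variables share one step, take instead the blocks $I_z$ and $I_c$, in this order, omitting an empty one. Here $|I_z|\,\|h\|^2=H^2$. By (2) and the definition of $\tau$, the discrete block has $k_jD_j\le H^2+0.09\epsilon$, and the continuous block has $k_jD_j\le0.09\epsilon$. So (11) holds with $J\le2$. □

## 5 Lower Bounds and Optimal Complexity

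In this section $m=0$, $G\ge L\sqrt n$, and $h_1\ge\dots\ge h_n$. A lower bound for a subset of the variables also holds for the whole problem, because the objective may ignore the others.

### 5.1 Preliminary Results

Fix $a\in\mathcal X$ and let $\phi(x):=\frac12\|x-a\|^2$. The next lemma keeps the values of $\phi$ on part of $\mathcal Z$ while tilting its gradients. The extension in its proof is the usual one in smooth convex interpolation; see [20].

**Lemma 5.1** *Let $\emptyset\ne\mathcal V\subseteq\mathcal Z$, let $s\in\mathbb R^n$ satisfy $|s_i|\le h_i/4$, and put $d_x:=x-a-s$. There is a convex function $\psi$, with $2$-Lipschitz gradient of norm at most $2\sqrt n$, such that $\psi=\phi$ on $\mathcal V$ and, for all $y,q\in\mathbb R^n$,*

$$\psi(y)\le\sup_{x\in\mathcal V}\Big\{\phi(x)+d_x^T(y-x)+\tfrac14\|d_x-q\|^2\Big\}. \tag{12}$$

*Proof* Define

$$\chi(v):=\sup_{x\in\mathcal V}\Big\{\phi(x)+d_x^T(v-x)+\tfrac14\|d_x\|^2\Big\},\qquad \psi(y):=\min_{v\in\mathbb R^n}\big\{\chi(v)+\|y-v\|^2\big\}.$$

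The function $\chi$ is convex and $2\sqrt n$-Lipschitz. Its Moreau envelope $\psi$ has the same two properties and a $2$-Lipschitz gradient. Taking $v=y-q/2$ gives (12).

Keeping a single affine piece of $\chi$ gives $\psi(y)\ge\phi(x)+d_x^T(y-x)$ for every $x\in\mathcal V$. Thus $\psi\ge\phi$ on $\mathcal V$.

For $x,y\in\mathcal Z$ we have $h_i|y_i-x_i|\le(y_i-x_i)^2$ for every $i$, so $|s^T(y-x)|\le\frac14\|y-x\|^2$. For $y\in\mathcal V$ and $q=d_y$, the expression in braces in (12) equals

$$\phi(y)-\tfrac14\|y-x\|^2-s^T(y-x)\le\phi(y).$$

Hence $\psi\le\phi$ on $\mathcal V$. □

The objective $f=\frac L2\psi$ satisfies Assumption 2.1.

**Lemma 5.2** *Let $(\mathcal V,s)$ be drawn from a finite family of pairs as in Lemma 5.1. Suppose that $\Pr(x\notin\mathcal V)\le e^{-\gamma}$ for each $x\in\mathcal Z$, and that $f=\frac L2\psi$ always satisfies $f^\star<\frac L2\min_{\mathcal Z}\phi-2\epsilon$. Then $\ln(2Q(\epsilon)+2)\ge\gamma$.*

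*Proof* Consider a method using at most $Q$ evaluations, with $(Q+1)e^{-\gamma}\le1/2$. Fix its random choices and run it on $\frac L2\phi$. Its queries and its output form at most $Q+1$ points, which do not depend on $(\mathcal V,s)$.

With probability at least $1/2$, all these points lie in $\mathcal V$. The run on $f$ is then identical, and its error exceeds $2\epsilon$. Errors are nonnegative, so averaging shows that the expected error exceeds $\epsilon$ for some member of the family. □

### 5.2 Main Results

**Proposition 5.1** *If $L\|h\|^2\le\epsilon\le LH/96$, then $\ln(2Q(\epsilon)+2)\ge LH^2/(1536\,\epsilon)$.*

*Proof* Let $a$ be the center of $\mathcal X$, and put

$$\gamma:=\frac{LH^2}{1536\,\epsilon},\qquad \theta:=\frac H{32\gamma}=\frac{48\,\epsilon}{LH}\le\frac12 .$$

For $w$ uniform in $\{-1,1\}^n$, let

$$s_i:=w_ih_i/4,\qquad \mathcal V:=\{x\in\mathcal Z:\ w^T(x-a)\le\sqrt{2\gamma}\,\|x-a\|\}.$$

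The set $\mathcal V$ is nonempty because $\mathcal Z$ is symmetric about $a$. Hoeffding's inequality gives $\Pr(x\notin\mathcal V)\le e^{-\gamma}$.

Apply (12) at $y=a+\theta w\in\mathcal X$ with $q=0$. Writing $u=x-a$ and using $s^Tw=H/4$, the expression in braces equals

$$-\tfrac14\|u\|^2+\theta\,w^Tu+\tfrac12s^Tu+\tfrac14\|s\|^2-\tfrac14\theta H .$$

For $x\in\mathcal V$, its first three terms sum to at most

$$\max_{t\ge0}\Big\{-\frac{t^2}4+\Big(\theta\sqrt{2\gamma}+\frac{\|s\|}2\Big)t\Big\}=\Big(\theta\sqrt{2\gamma}+\frac{\|s\|}2\Big)^2\le4\theta^2\gamma+\frac{\|s\|^2}2 .$$

Since $4\theta^2\gamma=\theta H/8$ and $\|s\|^2=\|h\|^2/16$, it follows that

$$\psi(y)\le-\frac{\theta H}8+\frac3{64}\|h\|^2=-\frac{6\epsilon}L+\frac3{64}\|h\|^2 .$$

Rounding $y$ to $\mathcal Z$ by Lemma 2.1 gives $f^\star\le-3\epsilon+\frac{19}{128}L\|h\|^2<-2\epsilon$. As $\phi\ge0$, Lemma 5.2 applies. □

For errors below the rounding level, we hide a vertex of one grid cell.

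**Proposition 5.2** *Let $h_k>0$ and $\rho_k:=\sum_i\min\{h_i,h_k\}^2$. If $\epsilon<L\rho_k/64$, then $\ln(2Q(\epsilon)+2)\ge k/8$.*

*Proof* Take $a=h/2$ and $s=0$, and let $y$ be uniform in $\prod_i\{0,h_i\}$. Then $\phi(y)=\min_{\mathcal Z}\phi$. Put

$$\mathcal V:=\{x\in\mathcal Z:\ \|x-y\|^2\ge\rho_k/4\},$$

which contains $h-y$.

For fixed $x\in\mathcal Z$, we have $\|x-y\|^2\ge\sum_i\min\{h_i,h_k\}^2\,\mathbf 1[x_i\ne y_i]$. This sum has independent terms and mean at least $\rho_k/2$. The squared ranges of its terms add up to at most $h_k^2\rho_k$. By Hoeffding's inequality and $\rho_k\ge kh_k^2$,

$$\Pr(x\notin\mathcal V)\le\exp\big(-\rho_k/(8h_k^2)\big)\le e^{-k/8}.$$

With $q=y-a$, (12) gives $\psi(y)\le\phi(y)-\rho_k/16$. Since $L\rho_k/32>2\epsilon$, Lemma 5.2 applies. □

We can now state the main result.

**Theorem 5.1** *Let Assumption 2.1 hold with $m=0$ and $G\ge L\sqrt n$. Order the steps decreasingly, and let $c:=10^{-7}$.*

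*(i) If $\epsilon\ge LH$, then $Q(\epsilon)\le K^C$. If $\epsilon\le cLH$, then $Q(\epsilon)\ge\frac12e^{H/32}-1$.*

*(ii) If $L\|h\|^2\le\epsilon\le LH/96$, then*

$$\frac12\exp\Big(\frac{LH^2}{1536\,\epsilon}\Big)-1\ \le\ Q(\epsilon)\ \le\ K^{C\ln(2n)}\exp\Big(\frac{CLH^2}\epsilon\Big).$$

*If all discrete variables have the same step, $K^{C\ln(2n)}$ can be replaced by $K^C$.*

*(iii) For any $\epsilon>0$, let $k\ge0$ be the least integer with $L\sum_{i>k}h_i^2\le\epsilon$, and put $H_k:=\sum_{i>k}h_i$. Let $E:=LH_k^2/\epsilon$ if $\epsilon<LH_k$, and $E:=0$ otherwise. Then*

$$Q(\epsilon)\le K^{C(k+\ln(2n))}e^{CE},\qquad \ln\big(2Q(c\epsilon)+2\big)\ge\max\Big\{\frac k8,\frac E{3072}\Big\}.$$

*Proof* Point (i). The upper bound is Theorem 3.1. For the lower bound, let $H'$ be the sum of the steps not exceeding $1/96$.

If $H'\ge H/2$, we keep only those variables. Their squared steps sum to at most $H'/96$. Proposition 5.1 therefore applies at accuracy $LH'/96\ge\epsilon$, and gives the exponent $H'/16\ge H/32$.

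Otherwise, the number $p$ of steps larger than $1/96$ is at least $H/2$. Then $L\rho_p/64\ge LH/(128\cdot96^2)>\epsilon$, and Proposition 5.2 gives the exponent $p/8\ge H/16$.

Point (ii). This follows from Proposition 5.1 and Theorem 4.1.

Point (iii). If $k\ge1$, minimality gives $Lnh_k^2\ge L\rho_k\ge L\sum_{i\ge k}h_i^2>\epsilon$. In particular $1/h_k\le K$, so the first $k$ variables have at most $(K+1)^k$ assignments. For each assignment, we run CS on the remaining variables if $E=0$, and ML otherwise. We return the best point found. The run with an optimal assignment already has expected value at most $f^\star+\epsilon$. This proves the upper bound.

The lower bound $k/8$ follows from Proposition 5.2, because $c\epsilon<L\rho_k/64$ when $k\ge1$. Now suppose that $E>0$. If $\epsilon\le LH_k/96$, Proposition 5.1 applied to the variables $i>k$ gives the exponent $E/1536$, already at accuracy $\epsilon$. Otherwise $E<96H$ and $c\epsilon<cLH$, so point (i) gives the exponent $H/32\ge E/3072$. □

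Point (i) answers the first question of the Introduction. In the worst case, no enlarged neighborhood, extended poll or surrogate model improves the bound of Proposition 3.1 by more than an absolute constant factor, unless it spends $\frac12e^{H/32}-1$ evaluations. Point (ii) and Corollary 3.1 answer the second.

The lower bounds remain valid if the black box also returns $\nabla_cf$. Indeed, at $x\in\mathcal V$ the affine minorant in the proof of Lemma 5.1 touches $\psi$. So $\nabla\psi(x)=\nabla\phi(x)-s$, and $s_c=0$.

## 6 General Nonlinear Constraints

When a constraint couples the two kinds of variables, stationarity gives no error bound that vanishes with $h$. Consider minimizing $x_1-x_2$ subject to $x_2/2-x_1\le0$, with $x_1$ continuous and $x_2$ discrete. The origin is stationary. It has no feasible discrete neighbor, so it is also extended stationary in the sense of [4]. Its error is $1/2$ for every step.

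The bounds of Sects. 3 and 4 can nevertheless be recovered by working with Lagrangians. Let $m\ge1$ and $v(x):=\max\{0,g_1(x),\dots,g_m(x)\}$.

**Assumption 6.1** Constants $\sigma>0$ and $\Lambda\ge0$ are known such that, for every $x\in\mathcal Z$:

(i) some $y\in\mathcal Z$ with $y_z=x_z$ has $\max_rg_r(y)\le-\sigma$;

(ii) some feasible $y$ with $y_z=x_z$ has $f(y)\le f(x)+\Lambda v(x)$.

Assumption 2.1 of [4] implies (i) for some $\sigma$: it excludes a nonnegative minimum of $\max_rg_r$ over the continuous variables, and there are finitely many discrete assignments. Part (i) implies (ii) with $\Lambda=G\sqrt n/\sigma$, by moving the fraction $v(x)/(v(x)+\sigma)$ of the way to the point in (i). By duality, any bound on the $\ell_1$ norms of optimal multipliers of the continuous subproblems can also serve as $\Lambda$.

The next lemma is the standard multiplicative weights reduction.

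**Lemma 6.1** *Let $P$ be the maximum of at most $m+1$ convex $G'$-Lipschitz functions $p_r$ on $\mathcal X$. Suppose that, for any convex combination $p$ of them, a method returns $x\in\mathcal Z$ with $\mathbb Ep(x)\le\min_{\mathcal X}p+\epsilon$. Then $N:=\lceil8nG'^2\ln(m+1)/\epsilon^2\rceil$ runs and $N+1$ further evaluations in $\mathcal Z$ produce $\bar x\in\mathcal X$ with $\mathbb EP(\bar x)\le\min_{\mathcal X}P+2\epsilon$. The reduction is deterministic.*

*Proof* Discard every $r$ with $p_r(0)<P(0)-2G'\sqrt n$, since such a function is never maximal. The remaining functions take their values in a common interval of length $4G'\sqrt n$.

In round $t$, apply the method to $\sum_r\lambda_r^tp_r$ and call the result $x^t$. Here $\lambda^t$ is the probability vector of the exponentially weighted forecaster, with gains $p_r(x^1),\dots,p_r(x^{t-1})$. For every sequence of outcomes, this forecaster satisfies [21, Theorem 2.2]

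$$\max_r\frac1N\sum_tp_r(x^t)\le\frac1N\sum_t\sum_r\lambda_r^tp_r(x^t)+4G'\sqrt n\,\sqrt{\frac{\ln(m+1)}{2N}} .$$

The left-hand side is at least $P(\bar x)$ for $\bar x:=\frac1N\sum_tx^t$. The right-hand side has expectation at most $\min_{\mathcal X}P+2\epsilon$. □

**Theorem 6.1** *Let Assumptions 2.1 and 6.1 hold. Put $L':=(1+\Lambda)L$, $G':=(1+\Lambda)G$ and $K':=2+n+m+(L'+G')(1/\epsilon+1/\sigma)$. If $\epsilon\ge L'\|h\|^2$, there is a method that always returns a feasible point $\hat x$ of Problem (1), with*

$$\mathbb Ef(\hat x)\le f^\circ+3\epsilon+G'\|h\|_\infty\sqrt{\tfrac12\ln(m+1)}. \tag{13}$$

*It uses at most $K'^{\,C\ln(2n)}\exp(CL'H^2/\epsilon)$ evaluations, and at most $K'^{\,C}$ if $\epsilon\ge L'H$.*

*Proof* Let $p_0:=f$ and $p_r:=f+\Lambda g_r$. Then $P=f+\Lambda v$ and $\min_{\mathcal X}P\le f^\circ$. We apply Lemma 6.1, using CS if $\epsilon\ge L'H$ and ML otherwise. This gives $\bar x$ with $\mathbb EP(\bar x)\le f^\circ+2\epsilon$. No evaluation is made at $\bar x$.

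Let $R$ be the independent rounding of $\bar x$ to $\mathcal Z$. For every $r$,

$$p_r(R)\le P(\bar x)+\nabla p_r(\bar x)^T(R-\bar x)+\tfrac{L'}2\|R-\bar x\|^2 .$$

Given $\bar x$, Hoeffding's lemma shows that each linear term is sub-Gaussian with variance proxy $G'^2\|h\|_\infty^2/4$. The expected maximum of these $m+1$ terms is therefore at most the last term of (13). The quadratic term has expectation at most $\epsilon/8$.

It remains to restore feasibility. Fix the discrete variables at $R_z$, and let $\varphi$ be the optimal value of the remaining continuous problem. By Assumption 6.1(ii), $\varphi\le P(x)$ whenever $x_z=R_z$. On this subproblem all steps are zero, so Lemma 6.1 with CS is deterministic and works at any accuracy. Put

$$\alpha:=\min\Big\{\frac\sigma2,\ \frac{\epsilon}{2+4G\sqrt n/\sigma}\Big\}.$$

Two applications of the lemma, costing $K'^{\,C}$ evaluations, give points $x'$ and $x''$ with

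$$\max_rg_r(x')\le-\sigma/2,\qquad f(x'')+(\Lambda+1)v(x'')\le\varphi+\alpha .$$

Since $\varphi\le P(x'')$, the second inequality implies $v(x'')\le\alpha$. Let $t:=2\alpha/\sigma$ and $\hat x:=(1-t)x''+tx'$. By convexity $\hat x$ is feasible, and

$$f(\hat x)\le\varphi+\alpha+tG\sqrt n\le P(R)+\epsilon/2 .$$

Adding the errors proves (13). □

A term of first order in $\|h\|_\infty$ is unavoidable in a comparison with $f^\circ$, even for relaxable variables. Indeed, minimizing a continuous $x_1$ subject to $x_1\ge\pm(x_2-h_2/2)/2$ gives $f^\star-f^\circ=h_2/4$ with affine data.

## 7 Conclusions

For smooth convex bound-constrained problems, the cost of unrelaxable variables above the rounding level is governed by the sum $H$ of their steps. Coordinate search reaches error of order $LH$ at polynomial cost. Between that level and the level $L\|h\|^2$ of relaxing and rounding, the optimal exponent has order $LH^2/\epsilon$, up to an additive polylogarithmic term. The upper bounds carry over to nonlinear constraints under Assumption 6.1, with the rounding term in (13).

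Algorithm ML serves to establish the complexity. Its constants are large, and we have not tested it numerically. We do not know whether the factor $K^{C\ln(2n)}$ can be made polynomial for arbitrary steps, or whether a deterministic method can attain the same exponent. We have also not determined the optimal dependence on $m$ and $\Lambda$ in Theorem 6.1.

## Appendix: Technical Result

The following is a version of the sampling and integration result of Applegate and Kannan [13]. We include a proof of the form that we need.

**Proposition A.1** *Let $Y$ be the set of centers of the $M^k$ equal subcubes of $[0,1]^k$. Let $V$ be convex and $(M/\sqrt k)$-Lipschitz on $[0,1]^k$. Let $W:Y\to\mathbb R$ be such that $W-V$ has oscillation at most $\beta$, where $\beta\ge1$. For $\alpha,\delta\in(0,1/4]$, there are two randomized routines with the following properties.*

*(i) SAMPLE returns a point whose law is within $\delta$, in total variation, of the law proportional to $e^{-W}$.*

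*(ii) INTEGRATE returns, with probability at least $1-\delta$, a number within $\alpha$ of $\ln\operatorname{avg}_Ye^{-W}$.*

*Neither routine needs $V$. On any input, each reads at most $e^{C\beta}(kM\alpha^{-1}\ln(1/\delta))^C$ values of $W$.*

*Proof* We use two known facts.

(a) Let $\mu$ be a log-concave measure on a convex body of diameter $d$, and let $S_1,S_2,S_3$ be a measurable partition of the body. Then $\mu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}d\min\{\mu(S_1),\mu(S_2)\}$; see [22] and [23, Theorem 1].

(b) A finite lazy reversible Markov chain with stationary law $\pi$ and conductance $\Phi$ is, after $N$ steps from any state, within $(1-\Phi^2/2)^N/\min\pi$ of $\pi$ in total variation [24].

Adding a constant to $V$, we assume $0\le W-V\le\beta$. For $t\in[0,1]$, let $\pi_t$ be the law on $Y$ proportional to $e^{-tW}$. Consider the lazy Metropolis chain for $\pi_t$ that proposes each existing grid neighbor with probability $1/(4k)$. Its stationary flow from $y$ to a neighbor $y'$ is $\min\{\pi_t(y),\pi_t(y')\}/(4k)$.

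Let $\emptyset\ne Y'\subsetneq Y$. Let $\Omega$ be the union of the subcubes of $Y'$, and let $\Sigma$ be the union of the facets separating them from the other subcubes. Apply (a) with $S_3$ a neighborhood of $\Sigma$, and let its width tend to zero. This gives

$$\int_\Sigma e^{-tV}\ge\frac2{\sqrt k}\min\Big\{\int_\Omega e^{-tV},\ \int_{[0,1]^k\setminus\Omega}e^{-tV}\Big\}.$$

On each subcube, $V$ is within $1/2$ of its central value. Hence $e^{-tV}\ge e^{-1/2}e^{-tW(y)}$ on the subcube of $y$. On the facet between $y$ and $y'$, we have $e^{-tV}\le e^{\beta+1/2}\min\{e^{-tW(y)},e^{-tW(y')}\}$. Facets have area $M^{1-k}$ and subcubes have volume $M^{-k}$, so

$$\Phi\ge\frac{e^{-\beta-1}}{2k^{3/2}M}.$$

The oscillation of $W$ is at most $p:=\lceil M+\beta\rceil$, so $\min\pi_t\ge M^{-k}e^{-p}$. Fact (b) now proves (i), and gives the same bound for sampling from every $\pi_t$.

For (ii), fix $y_0\in Y$ and put $W_0:=W-W(y_0)$. Then

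$$\operatorname{avg}_Ye^{-W_0}=\prod_{l=0}^{p-1}\mathbb E_{\pi_{l/p}}\,e^{-W_0/p},$$

and every integrand lies in $[1/e,e]$. By Hoeffding's inequality, $\lceil Cp^2\alpha^{-2}\ln(p/\delta)\rceil$ independent exact samples per factor estimate all the logarithms within $\alpha/p$, except with probability $\delta/2$. We replace these samples by independent runs of the chains, with total variation errors summing to at most $\delta/2$. All run lengths are fixed in advance, and their sum obeys the stated bound. □
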